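\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hone}{\bar{\mathcal{H}}_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of the Relationship between MP and DPP for Risk-Sensitive Control with Bounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
Dong and Shi showed that, along an optimal trajectory of a risk-sensitive control problem, the adjoint processes give superjets of the value function in space, in time, and in both variables together. We give a short proof under their assumptions: a compact and possibly nonconvex control domain, a scalar Brownian motion, bounded costs, and uniformly continuous data whose first two state derivatives are bounded and Lipschitz. The quadratic polynomial formed from the adjoint processes satisfies the backward equation for the cost up to a third-order error. Completing a square turns this into a global upper bound for the value function, from which all the inclusions follow. The proof needs no variational backward equation and no BMO estimate.

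\section{Introduction}

The \emph{maximum principle} (MP) describes an optimal control through adjoint processes, and the \emph{dynamic programming principle} (DPP) describes it through the value function. When the value function is smooth, the first adjoint process is its gradient along the optimal state; see Bensoussan \cite{B82}. Zhou \cite{Z90,Z91} removed the smoothness assumption by placing the two adjoint processes of Peng \cite{P90} in the second-order superjet of the value function (see also \cite[Chapter 5]{YZ99}).

This paper concerns the same question for the \emph{stochastic differential equation} (SDE)
\begin{equation}\label{sde}
dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,dW(s),\qquad X(t)=x,
\end{equation}
with the risk-sensitive cost
\begin{equation}\label{cost}
J(t,x;u)=\mu^{-1}\log\E\exp\Big\{\mu\int_t^Tf(s,X(s),u(s))\,ds+\mu h(X(T))\Big\},\qquad \mu>0.
\end{equation}
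Maximum principles for such costs were found by Whittle \cite{W90} and by Lim and Zhou \cite{LZ05}. El Karoui and Hamad\`ene \cite{EH03} expressed the cost through a \emph{backward SDE} (BSDE) with a quadratic generator. For costs given by quadratic BSDEs, Moon \cite{M21} proved a DPP, and Hu, Ji and Xu \cite{HJX22} proved a global MP.

For recursive costs with Lipschitz generators, Zhou's result was extended by Nie, Shi and Wu \cite{NSW17}, by Hu, Ji and Xue \cite{HJX20}, and in infinite dimensions by Hu, Liu and Tang \cite{HLT25}. Dong and Shi treated the risk-sensitive problem, first for a smooth value function \cite{DS25} and then without smoothness \cite{DS26}. They assume a compact control domain, bounded $f$ and $h$, and bounded Lipschitz first and second state derivatives of the data (Assumptions \ref{A1}--\ref{A3} below). For an optimal state $\bar X$, its adjoint processes $p,P$ and the value function $V$, they obtain
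\begin{align}
(p(s),P(s))&\in D_x^{2,+}V(s,\bar X(s)), &&\text{for all } s,\ \PP\text{-a.s.},\label{intro1}\\
(-\Hone(s),p(s),P(s))&\in D_{t+,x}^{1,2,+}V(s,\bar X(s)), &&\text{for a.e. } s,\ \PP\text{-a.s.},\label{intro2}
\end{align}
together with the resulting restrictions on the subjets. Here $\Hone$ is the Hamiltonian in \eqref{H1}. Their proof first estimates the difference of two quadratic BSDEs. It then expands that difference twice, through two auxiliary linear BSDEs and eight remainder terms. These linear equations have unbounded coefficients and are handled by BMO theory.

We give a shorter proof of the same statements, based on the random polynomial
\begin{equation}\label{phi}
\varphi(s,y):=\bar Y(s)+\ip{p(s)}{y-\bar X(s)}+\tfrac12\ip{P(s)(y-\bar X(s))}{y-\bar X(s)},
\end{equation}
where $\bar Y$ is the optimal cost process. The simplifications are the following.

(1) We compare the perturbed cost with $\varphi$ in one step. The adjoint equations say that $\varphi$, evaluated along a perturbed state, satisfies the cost BSDE up to a third-order error. This error does not involve the solution of the perturbed BSDE, so the usual SDE estimates control it.

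(2) A superjet requires only an upper bound. After multiplication by a bounded positive martingale, the quadratic terms form a square of the favourable sign, which we discard. The resulting identity \eqref{square} replaces the stability estimate, both auxiliary BSDEs and the BMO theory.

(3) The outcome is a bound for $V-\varphi$ that holds at all times and states at once. It gives \eqref{intro1} with one null set for all $s$. Its conditional expectation gives \eqref{intro2}, with no second perturbation of the system.

Several ideas come from earlier work. Restarting the optimal control from another state is Zhou's method. The quadratic expression in \eqref{phi} underlies Peng's duality and the expansions in \cite{H17,HJX20,DS26}. The martingale in (2) is the optimal density in the dual representation of convex quadratic BSDEs; see Delbaen, Hu and Richou \cite{DHR11}. Hu, Li and Wen \cite{HLW26} recently used such densities, for both the optimal and the perturbed trajectory, to estimate backward perturbations in an MP without BMO theory. Our contribution is to apply the one-sided comparison directly to $\varphi$, so that those perturbations need not be estimated or expanded first.

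Two other routes are available. One can enlarge the state and exponentiate, as in \cite{LZ05}. This transfers the work to Zhou's theorem, and the adjoint processes and jets must then be transformed back. One can also identify $p$ and $P$ with derivatives of the conditional cost of the frozen control. This idea of Peng is developed for jump diffusions by Ma, Meng and Tang \cite{MMT26}, under much stronger smoothness, using stochastic flows and the It\^o--Wentzell formula. Our proof uses neither the risk-neutral theorem nor any derivative of the flow.

Section 2 sets up the problem and the standard tools. Section 3 proves the part of the DPP that we need and recalls the adjoint equations. Section 4 states the theorems, Section 5 gives two examples, and Section 6 concludes. The theorems are proved in the Appendix.

\emph{Notations.} We write $\mathbb S^n$ for the symmetric $n\times n$ matrices. The intervals $[P,\infty)$ and $(-\infty,P]$ in $\mathbb S^n$ refer to the order of quadratic forms. The letter $C$ denotes a deterministic constant that may change between lines. It depends only on the data and on the moment exponent in use.

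\section{Problem statement and preliminaries}

Fix $T>0$, $\mu>0$ and a nonempty compact set $U\subset\R^m$. An element of $\U^w[t,T]$ consists of a complete probability space, a scalar Brownian motion $W$ on $[t,T]$ with $W(t)=0$, and a $U$-valued process $u$ that is progressively measurable for the augmented filtration $(\F_s)$ of $W$. We put $\E_s=\E[\,\cdot\,|\F_s]$.

Let $\mathcal S$ be the class of continuous adapted processes $\psi$ for which $\sup_r|\psi(r)|$ has moments of all orders. Let $\mathcal M$ be the class of progressively measurable $\psi$ for which $\int|\psi(r)|^2dr$ has moments of all orders.

\subsection{Problem formulation}

The data are $b,\sigma:[0,T]\times\R^n\times U\to\R^n$, $f:[0,T]\times\R^n\times U\to\R$ and $h:\R^n\to\R$. The following conditions are in force throughout. They are Assumptions 1, 2 and 4 of \cite{DS26}.

\begin{assumption}\label{A1}
The maps $b,\sigma$ are uniformly continuous, and Lipschitz in $x$ uniformly in $(s,u)$.
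\end{assumption}

\begin{assumption}\label{A2}
The maps $f,h$ are bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $(s,u)$.
\end{assumption}

\begin{assumption}\label{A3}
The maps $b,\sigma,f,h$ are $C^2$ in $x$. Their $x$-derivatives of orders one and two are bounded and Lipschitz in $(x,u)$, uniformly in $s$.
\end{assumption}

\noindent{\bf Problem (RS).} Given $(t,x)\in[0,T)\times\R^n$, find a control that attains
\[
V(t,x):=\inf_{u\in\U^w[t,T]}J(t,x;u).
\]
We also set $V(T,\cdot)=h$.

Fix $t$, together with a probability space and a Brownian motion on $[t,T]$, and let $\U$ be the set of controls on this space. Let $u\in\U$ and $s\in[t,T]$, and let $\eta$ be $\F_s$-measurable with moments of all orders. We denote by $X^{s,\eta;u}\in\mathcal S$ the solution of the state equation started from $\eta$ at time $s$. For $k\ge2$ and $\tau\in[s,T]$, the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give the usual bounds
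\begin{align}
\E_s\sup_{s\le r\le T}|X^{s,\eta;u}(r)-X^{s,\eta';u}(r)|^k&\le C|\eta-\eta'|^k,\label{est1}\\
\E_s|X^{s,\eta;u}(\tau)-\eta|^k&\le C(1+|\eta|)^k(\tau-s)^{k/2}.\label{est2}
\end{align}

\subsection{The equivalent recursive problem}

With $X=X^{s,\eta;u}$, define
\[
\Gamma^{s,\eta;u}:=\int_s^Tf(r,X(r),u(r))\,dr+h(X(T)),\qquad M(r):=\E_r\exp(\mu\Gamma^{s,\eta;u}),\quad r\in[s,T].
\]
Since $f$ and $h$ are bounded, martingale representation and the BDG inequality give
\begin{equation}\label{M}
C^{-1}\le M\le C,\qquad dM=\mu MZ\,dW\quad\text{for some } Z\in\mathcal M .
\end{equation}
Put $Y(r):=\mu^{-1}\log M(r)-\int_s^rf(\tau,X(\tau),u(\tau))\,d\tau$. This process is bounded, and by It\^o's formula
\begin{equation}\label{bsde}
dY=-\Big[f(r,X,u)+\frac\mu2Z^2\Big]dr+Z\,dW,\qquad Y(T)=h(X(T)).
\end{equation}
Conversely, any solution with bounded $Y$ makes $\exp\mu(Y+\int_s^\cdot f)$ a bounded martingale, which must be $M$. Thus $(Y,Z)$ is the solution used in \cite{DS26}. We denote it by $(Y^{s,\eta;u},Z^{s,\eta;u})$, and note that $J(t,x;u)=Y^{t,x;u}(t)$.

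\subsection{Conditional Lebesgue points}

For the time variable we need Lebesgue's differentiation theorem under a conditional expectation. The next lemma is a case of Krengel's local ergodic theorem \cite{K69}, for the conditioned shifts studied by Kurtz \cite{K75}. We include a proof, adapted from Garsia's argument \cite{G65}. It is not needed for the state variable.

\begin{lemma}\label{leb}
Let $g$ be progressively measurable with $\E\int_t^T|g|\,dr<\infty$. Then, for a.e.\ $s\in[t,T)$, $\PP$-a.s.,
\[
A_\theta g(s):=\frac1\theta\,\E_s\int_s^{s+\theta}g(r)\,dr\longrightarrow g(s)\qquad\text{as }\theta\downarrow0,\ \theta\in\mathbb Q.
\]
\end{lemma}

\begin{proof}
Set $g(r)=0$ and $\F_r=\F_T$ for $r>T$, and use jointly measurable versions of the conditional expectations. For bounded $g$, apply Lebesgue's theorem to each path, then Fubini's theorem and conditional dominated convergence.

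Let $\nu=ds\otimes\PP$ on $[t,T]\times\Omega$, and let $g^*$ be the supremum of $A_\theta g$ over rational $\theta>0$. We claim that
\begin{equation}\label{max}
\lambda\,\nu\{g^*>\lambda\}\le\int g\,d\nu\qquad\text{for }g\ge0,\ \lambda>0.
\end{equation}
For $\delta=1/i!$ put $S(s):=\sup_{j=0,1,\dots}\E_s\int_s^{s+j\delta}(g-\lambda)\,dr$. Then $0\le S(s)\le\E_s\int_t^Tg\,dr$, and $S(s)=0$ for $s\ge T$. Where $S(s)>0$ the index $j=0$ can be omitted, so the tower property gives
\[
S(s)+\lambda\delta\,\mathbf 1_{\{S(s)>0\}}\le\E_s\Big[\int_s^{s+\delta}g\,dr+S(s+\delta)\Big].
\]
Integrate against $\nu$. Since $\int S(\cdot+\delta)\,d\nu\le\int S\,d\nu<\infty$, we obtain $\lambda\nu\{S>0\}\le\int g\,d\nu$. As $i\to\infty$ the sets $\{S>0\}$ increase to $\{g^*>\lambda\}$, which proves \eqref{max}.

For general $g$, let $g_k=|g|\mathbf 1_{\{|g|>k\}}$. The bounded case gives $\limsup_\theta|A_\theta g-g|\le g_k^*+g_k$, $\nu$-a.e. By \eqref{max}, the right side tends to zero in measure as $k\to\infty$.
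\end{proof}

\section{MP and DPP}

From now on $\bar u$ is optimal for Problem (RS) at $(t,x)$, and we work on its probability space. We write $(\bar X,\bar Y,\bar Z)=(X^{t,x;\bar u},Y^{t,x;\bar u},Z^{t,x;\bar u})$. A bar on a function, or on one of its derivatives, means evaluation along the optimal processes. For example, $\bar b_x(s)=b_x(s,\bar X(s),\bar u(s))$.

We need only the following standard part of the DPP (compare \cite{M21,YZ99}), which we prove directly.

\begin{lemma}\label{dpp}
The function $V$ is continuous on $[t,T]\times\R^n$. For each $(s,y)$ in this set, $V(s,y)\le Y^{s,y;\bar u}(s)$ a.s. Moreover, almost surely, $V(s,\bar X(s))=\bar Y(s)$ for all $s\in[t,T]$.
\end{lemma}

\begin{proof}
Up to a null set, a control is a nonanticipative functional of its Brownian motion, and this functional determines its cost. The increments of $W$ after time $s$ are independent of $\F_s$. Hence freezing the path of $W$ up to $s$ turns $u\in\U$ into a control $u^\omega\in\U^w[s,T]$, and
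\[
Y^{s,y;u}(s)(\omega)=J(s,y;u^\omega)\ge V(s,y)\quad\text{a.s.}
\]
(see \cite[Chapter 4, Section 3]{YZ99}). In the other direction, each $v\in\U^w[s,T]$ has a copy in $\U$ that, on $[s,T]$, depends only on those increments. For this copy, $Y^{s,\eta;v}(s)=J(s,\eta;v)$.

It follows that $e^{\mu V(s,y)}=\inf_{u\in\U}\E\exp(\mu\Gamma^{s,y;u})$. The variables $\Gamma$ are uniformly bounded, and \eqref{est1}--\eqref{est2} give
\[
\E|\Gamma^{s,y;u}-\Gamma^{s',y';u}|\le C\big(|y-y'|+(1+|y|)\sqrt{s'-s}\,\big),\qquad s\le s'.
\]
So $V$ is continuous, and the functions $J(s,\cdot\,;v)$ are equicontinuous. In particular, $V(s,\cdot)$ is the infimum of countably many of them.

Fix $s<T$. By continuity in the initial state, $V(s,\bar X(s))\le Y^{s,\bar X(s);\bar u}(s)=\bar Y(s)$. If this were strict with positive probability, then for some $v$ the event $B=\{J(s,\bar X(s);v)<\bar Y(s)\}\in\F_s$ would have positive probability. Let $u$ switch from $\bar u$ to $v$ at time $s$ on $B$. Then
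\[
e^{\mu J(t,x;u)}=\E\exp\mu\Big\{\int_t^s\bar f\,dr+\min\big(\bar Y(s),J(s,\bar X(s);v)\big)\Big\}<e^{\mu J(t,x;\bar u)},
\]
contrary to optimality. Equality therefore holds a.s.\ at each $s<T$, and by continuity at all $s$ together.
\end{proof}

We turn to the MP. Define
\[
H(s,y,z,u,p,q):=f(s,y,u)+\ip{p}{b(s,y,u)}+\ip{q+\mu zp}{\sigma(s,y,u)}.
\]
The adjoint equations, with values in $\R^n$ and $\mathbb S^n$ respectively, are
\begin{equation}\label{adj}
\begin{aligned}
dp&=-F_1\,ds+q\,dW,& p(T)&=h_x(\bar X(T)),\\
dP&=-F_2\,ds+Q\,dW,& P(T)&=h_{xx}(\bar X(T)),
\end{aligned}
\end{equation}
where, with $\ell:=q+\bar\sigma_x^\top p$,
\begin{equation}\label{F}
\begin{aligned}
F_1&:=\bar H_x+\mu\bar Zq,\\
F_2&:=\bar H_{xx}+\mu\bar ZQ+\bar b_x^\top P+P\bar b_x+\bar\sigma_x^\top P\bar\sigma_x\\
&\qquad+\bar\sigma_x^\top(Q+\mu\bar ZP)+(Q+\mu\bar ZP)\bar\sigma_x+\mu\ell\ell^\top .
\end{aligned}
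\end{equation}
Writing out $\bar H_x$ and $\ell\ell^\top$ gives the equations as displayed in \cite{DS26}.

By \cite{HJX22}, these equations have unique solutions with $p$ bounded, $P\in\mathcal S$ and $q,Q\in\mathcal M$. The MP of that paper says that, for a.e.\ $s$ and a.s., $\bar u(s)$ minimizes $\mathcal H(s,\bar X(s),\bar Z(s),\cdot)$ over $U$, where
\[
\mathcal H(s,y,z,u):=f+\ip pb+\ip q\sigma+\mu z\ip{p}{\sigma-\bar\sigma}+\frac\mu2z^2
+\frac12\ip{(P+\mu pp^\top)(\sigma-\bar\sigma)}{\sigma-\bar\sigma}.
\]
Here $f,b,\sigma$ are evaluated at $(s,y,u)$ and the processes at $s$. Our proofs do not use these results: as in \cite{DS26}, the adjoint processes are given in the hypotheses of the theorems.

\section{Main result}

The right parabolic superjet $D^{1,2,+}_{t+,x}V(s,y)$ is the set of $(c,\pi,\Pi)\in\R\times\R^n\times\mathbb S^n$ such that
\begin{equation}\label{jet}
V(s+\theta,y+z)\le V(s,y)+c\theta+\ip\pi z+\tfrac12\ip{\Pi z}{z}+o(\theta+|z|^2)
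\end{equation}
as $(\theta,z)\to0$ with $\theta\ge0$. Restricting to $\theta=0$ defines the set $D_x^{2,+}V(s,y)$ of pairs $(\pi,\Pi)$. Restricting to $z=0$ defines the set $D_{t+}^{1,+}V(s,y)$ of numbers $c$. The set $D_x^{1,+}V(s,y)$ consists of those $\pi$ for which $V(s,y+z)\le V(s,y)+\ip\pi z+o(|z|)$. The subjets, marked with a minus sign, are defined by reversing the inequalities.

The first theorem concerns the state variable. Recall $\varphi$ from \eqref{phi}, and put $\rho(z):=|z|^3+|z|^4$ for a scalar or a vector $z$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\bar u$ be optimal for Problem (RS) at $(t,x)\in[0,T)\times\R^n$. Let $p,P\in\mathcal S$ and $q,Q\in\mathcal M$ solve \eqref{adj}. Then there is a random variable $\Lambda\ge0$ with moments of all orders such that, almost surely,
\begin{equation}\label{key}
V(s,y)\le\varphi(s,y)+\Lambda\,\rho(y-\bar X(s))\qquad\text{for all }(s,y)\in[t,T]\times\R^n.
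\end{equation}
Moreover, almost surely, for all $s\in[t,T]$,
\begin{equation}\label{space}
\begin{gathered}
\{p(s)\}\times[P(s),\infty)\subseteq D_x^{2,+}V(s,\bar X(s)),\\
D_x^{2,-}V(s,\bar X(s))\subseteq\{p(s)\}\times(-\infty,P(s)],\\
D_x^{1,-}V(s,\bar X(s))\subseteq\{p(s)\}\subseteq D_x^{1,+}V(s,\bar X(s)).
\end{gathered}
\end{equation}
\end{theorem}

For the time variable, let $\mathcal H_1:=\mathcal H-\frac12\ip{P\bar\sigma}{\bar\sigma}$. Its value at $(s,\bar X(s),\bar Z(s),\bar u(s))$ is
\begin{equation}\label{H1}
\Hone(s)=\Big(\bar f+\frac\mu2\bar Z^2+\ip p{\bar b}+\ip q{\bar\sigma}-\frac12\ip{P\bar\sigma}{\bar\sigma}\Big)(s).
\end{equation}

\begin{theorem}\label{T2}
Under the hypotheses of Theorem \ref{T1}, for a.e.\ $s\in[t,T]$, $\PP$-a.s.,
\[
[-\Hone(s),\infty)\subseteq D_{t+}^{1,+}V(s,\bar X(s)),\qquad
D_{t+}^{1,-}V(s,\bar X(s))\subseteq(-\infty,-\Hone(s)].
\]
\end{theorem}

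The last theorem lets time and state vary together.

\begin{theorem}\label{T3}
Under the hypotheses of Theorem \ref{T1}, for a.e.\ $s\in[t,T]$, $\PP$-a.s.,
\begin{gather*}
[-\Hone(s),\infty)\times\{p(s)\}\times[P(s),\infty)\subseteq D_{t+,x}^{1,2,+}V(s,\bar X(s)),\\
D_{t+,x}^{1,2,-}V(s,\bar X(s))\subseteq(-\infty,-\Hone(s)]\times\{p(s)\}\times(-\infty,P(s)].
\end{gather*}
\end{theorem}

The inclusions above are Theorems 4.1--4.3 of \cite{DS26}. The global bound \eqref{key} is the additional statement from which we derive them.

\begin{remark}\label{onejet}
In each theorem it suffices to find one element of the superjet. Indeed, \eqref{jet} remains true when $c$ or $\Pi$ is increased. If $(c',\pi',\Pi')$ lies in the subjet, subtracting the two defining inequalities gives
\[
0\le(c-c')\theta+\ip{\pi-\pi'}{z}+\tfrac12\ip{(\Pi-\Pi')z}{z}+o(\theta+|z|^2).
\]
Taking $z=0$ gives $c'\le c$. Taking $\theta=0$ and letting $z\to0$ along rays gives $\pi'=\pi$, and then $\Pi'\le\Pi$. The same argument applies to the partial jets and to the first-order jets.
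\end{remark}

\section{Some examples}

The first example shows that the inclusions can be equalities. The second shows that they can be strict, and that the cubic order in \eqref{key} cannot be improved. In both, $n=1$.

\begin{example}
Let $U$ be a single point, $b=f=0$, $\sigma=1$ and $h(y)=\mu^{-1}\log(2+\cos y)$. Then
\[
V(s,y)=\mu^{-1}\log\big(2+e^{-(T-s)/2}\cos y\big),\qquad V_s+\tfrac12V_{yy}+\tfrac\mu2V_y^2=0 .
\]
Differentiating this equation in $y$ and using It\^o's formula, we find $\bar Z=p=V_y$, $q=P=V_{yy}$ and $Q=V_{yyy}$ along $\bar X$. Hence $-\Hone=-\frac\mu2V_y^2-\frac12V_{yy}=V_s$, and every inclusion of Section 4 is an equality.
\end{example}

\begin{example}
Let $U=\{-1,1\}$, $b=u$, $\sigma=f=0$, $h=\cos$, $T=1$ and $(t,x)=(0,0)$. Then $V(s,y)=\cos(|y|+1-s)$ for $|y|\le2$. The control $\bar u\equiv1$ is optimal, with $p\equiv-\sin1$ and $P\equiv-\cos1$. At the initial point,
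\[
D_x^{1,+}V(0,0)=[-\sin1,\sin1],\qquad D_x^{1,-}V(0,0)=\emptyset .
\]
Also $V(0,y)-\varphi(0,y)=\frac16y^3\sin1+O(y^4)$ as $y\downarrow0$.
\end{example}

\section{Concluding remarks}

Under Assumptions \ref{A1}--\ref{A3}, the relations of Dong and Shi all follow from the single bound \eqref{key}. The adjoint equations remove the terms of orders one and two, and the sign of $\mu$ lets us discard the remaining square. Boundedness of $f$ and $h$ keeps the weight $M$ between two positive constants. Unbounded costs would require moment estimates for this weight, and we have not treated them.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

We omit the time argument $r$ where it is clear. Put
\[
N:=(1+|p|+|P|)(1+|\bar Z|)+|q|+|Q|,\qquad K:=1+\int_t^TN^2\,dr.
\]
Since $p,P\in\mathcal S$ and $\bar Z,q,Q\in\mathcal M$, the variable $K$ has moments of all orders.

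Both proofs use the same formula. Let $X$ be an It\^o process, and write $\xi=X-\bar X$ and $d\xi=\beta\,dr+\gamma\,dW$. By \eqref{bsde}, \eqref{adj} and the product rule, $d\varphi(r,X(r))=\alpha\,dr+\zeta\,dW$, where
\begin{equation}\label{ito}
\begin{aligned}
\alpha&=-\bar f-\tfrac\mu2\bar Z^2-\ip{F_1}{\xi}-\tfrac12\ip{F_2\xi}{\xi}
+\ip{p+P\xi}{\beta}+\ip{q+Q\xi}{\gamma}+\tfrac12\ip{P\gamma}{\gamma},\\
\zeta&=\bar Z+\ip q\xi+\tfrac12\ip{Q\xi}{\xi}+\ip{p+P\xi}{\gamma}.
\end{aligned}
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
Fix $(s,y)$. Let $(X,Y,Z)=(X^{s,y;\bar u},Y^{s,y;\bar u},Z^{s,y;\bar u})$, and let $M$ be the corresponding martingale in \eqref{M}. In \eqref{ito} we now have $\beta=b(r,X,\bar u)-\bar b$ and $\gamma=\sigma(r,X,\bar u)-\bar\sigma$, so
\begin{equation}\label{taylor}
|\beta|+|\gamma|\le C|\xi|,\qquad|\beta-\bar b_x\xi|+|\gamma-\bar\sigma_x\xi|\le C|\xi|^2.
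\end{equation}

\medskip\noindent\emph{Step 1. The error is of third order.}
The amount by which $\varphi(r,X(r))$ fails to satisfy the equation in \eqref{bsde} is
\[
\varepsilon:=\alpha+f(r,X,\bar u)+\tfrac\mu2\zeta^2 .
\]
Put $\hat\zeta:=\zeta-\bar Z$, so that $\frac\mu2(\zeta^2-\bar Z^2)=\mu\bar Z\hat\zeta+\frac\mu2\hat\zeta^2$. Put also
\[
\Delta H:=H(r,X,\bar Z,\bar u,p,q)-\bar H=f(r,X,\bar u)-\bar f+\ip p\beta+\ip{q+\mu\bar Zp}{\gamma}.
\]
Insert \eqref{F} into \eqref{ito}. The terms $\mu\bar Z\ip q\xi$ and $\frac\mu2\bar Z\ip{Q\xi}\xi$ cancel, and what remains is
\begin{equation}\label{eps}
\begin{aligned}
\varepsilon={}&\Big[\Delta H-\ip{\bar H_x}{\xi}-\tfrac12\ip{\bar H_{xx}\xi}{\xi}\Big]+\ip{P\xi}{\beta-\bar b_x\xi}\\
&+\big\langle(Q+\mu\bar ZP)\xi+\tfrac12P(\gamma+\bar\sigma_x\xi),\ \gamma-\bar\sigma_x\xi\big\rangle
+\tfrac\mu2\Big[\hat\zeta^2-\ip\ell\xi^2\Big].
\end{aligned}
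\end{equation}
The Hessian of $H(r,\cdot,\bar Z,\bar u,p,q)$ is Lipschitz with constant $CN$. Together with \eqref{taylor}, this bounds each of the first three terms of \eqref{eps} by $CN|\xi|^3$. For the last term, $|\ip\ell\xi|\le CN|\xi|$ and
\[
|\hat\zeta-\ip\ell\xi|=\big|\ip{p}{\gamma-\bar\sigma_x\xi}+\ip{P\xi}{\gamma}+\tfrac12\ip{Q\xi}{\xi}\big|\le CN|\xi|^2 .
\]
Let $D(r):=Y(r)-\varphi(r,X(r))$. By the terminal conditions in \eqref{adj}, $D(T)$ is the remainder in the second-order Taylor expansion of $h$ at $\bar X(T)$. We conclude that
\begin{equation}\label{cubic}
|\varepsilon|\le CN^2\rho(\xi),\qquad|D(T)|\le C|\xi(T)|^3.
\end{equation}

\medskip\noindent\emph{Step 2. Completing the square.}
By \eqref{bsde} and the definition of $\varepsilon$,
\[
dD=\big[\tfrac\mu2(\zeta^2-Z^2)-\varepsilon\big]dr+(Z-\zeta)\,dW.
\]
Since $dM=\mu MZ\,dW$, the covariation of $M$ and $D$ contributes $\mu MZ(Z-\zeta)\,dr$ to $d(MD)$. Hence
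\begin{equation}\label{square}
d(MD)=M\big[\tfrac\mu2(Z-\zeta)^2-\varepsilon\big]dr+M(Z-\zeta+\mu ZD)\,dW.
\end{equation}
The stochastic integral is a martingale, because $M$ is bounded, $D\in\mathcal S$ and $Z,\zeta\in\mathcal M$. Integrate over $[s,T]$, apply $\E_s$ and discard the square:
\[
M(s)D(s)\le\E_s\Big[M(T)D(T)+\int_s^TM\varepsilon\,dr\Big].
\]
Now use $C^{-1}\le M\le C$ and \eqref{cubic}, followed by the Cauchy--Schwarz inequality and \eqref{est1} with $k=6,8$. This gives
\begin{equation}\label{Dbound}
D(s)\le C\,\E_s\Big[K\sup_{s\le r\le T}\rho(\xi(r))\Big]\le C(\E_sK^2)^{1/2}\rho(y-\bar X(s))\quad\text{a.s.}
\end{equation}

\medskip\noindent\emph{Step 3. Completion of the proof.}
With the last constant in \eqref{Dbound}, let $\Lambda:=C\sup_{t\le r\le T}(\E_rK^2)^{1/2}$, taking the continuous version of the martingale. This variable does not depend on $(s,y)$, and it has moments of all orders by Doob's inequality.

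Lemma \ref{dpp} gives $V(s,y)\le Y(s)=\varphi(s,y)+D(s)$. Thus, outside one null set, the inequality in \eqref{key} holds on a countable dense set of pairs $(s,y)$. Both sides are continuous, so it holds everywhere.

By the same lemma, $\bar Y(s)=V(s,\bar X(s))$ for all $s$. Since $\rho(z)=o(|z|^2)$, \eqref{key} shows that $(p(s),P(s))\in D_x^{2,+}V(s,\bar X(s))$, and therefore $p(s)\in D_x^{1,+}V(s,\bar X(s))$. Remark \ref{onejet} now gives \eqref{space}.
\end{proof}

\subsection{Proof of Theorems \ref{T2} and \ref{T3}}

\begin{proof}
\emph{Step 1. The drift of $\varphi$ at a fixed point.}
Apply \eqref{ito} to the constant process $X\equiv y$, for which $\beta=-\bar b$ and $\gamma=-\bar\sigma$. Then $\zeta\in\mathcal M$, and with $\xi=y-\bar X(r)$ the drift is
\[
\alpha(r,y)=-\Hone(r)-\ip{F_1+P\bar b+Q\bar\sigma}{\xi}-\tfrac12\ip{F_2\xi}{\xi}.
\]
This is a polynomial in $y$ of degree at most two. Its coefficients are bounded by $CN^2(1+|\bar X|)^2$, so they are integrable on $[t,T]\times\Omega$. Apply Lemma \ref{leb} to these finitely many coefficients. For a.e.\ $s<T$ we obtain, almost surely,
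\begin{equation}\label{drift}
\frac1\theta\,\E_s\int_s^{s+\theta}\alpha(r,y)\,dr\longrightarrow\alpha(s,\bar X(s))=-\Hone(s)
\end{equation}
as $\theta\downarrow0$ and $y\to\bar X(s)$ through rational values. Fix such an $s$.

\medskip\noindent\emph{Step 2. Completion of the proof.}
Apply $\E_s$ to \eqref{key} at the point $(s+\theta,y)$, where the left side is deterministic. Almost surely, for all rational $\theta\in(0,T-s)$ and all $y\in\mathbb Q^n$,
\[
V(s+\theta,y)\le\varphi(s,y)+\E_s\int_s^{s+\theta}\alpha(r,y)\,dr+\E_s\big[\Lambda\,\rho(y-\bar X(s+\theta))\big].
\]
By the Cauchy--Schwarz inequality and \eqref{est2}, the last term is at most
\[
C(\E_s\Lambda^2)^{1/2}\,\rho\Big(|y-\bar X(s)|+(1+|\bar X(s)|)\sqrt\theta\Big)=o\big(\theta+|y-\bar X(s)|^2\big).
\]
Combine this with \eqref{drift}. For almost every $\omega$ and every $\kappa>0$ there is $\delta>0$ such that
\[
V(s+\theta,y)\le\varphi(s,y)-\Hone(s)\,\theta+\kappa\big(\theta+|y-\bar X(s)|^2\big)
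\]
for all rational $(\theta,y)$ with $0<\theta<\delta$ and $|y-\bar X(s)|<\delta$. By continuity of $V$, the inequality extends to all real $(\theta,y)$ in this range, and to $\theta=0$.

Since $\bar Y(s)=V(s,\bar X(s))$, we have shown that
\[
(-\Hone(s),p(s),P(s))\in D_{t+,x}^{1,2,+}V(s,\bar X(s)).
\]
Taking $y=\bar X(s)$ gives $-\Hone(s)\in D_{t+}^{1,+}V(s,\bar X(s))$. Both theorems now follow from Remark \ref{onejet}.
\end{proof}

\end{document}
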